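# Optimal Schedules for Opinion Dynamics with Increasing Self-Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion dynamics model with increasing self-confidence, each learner holds the average of her initial opinion and all the opinions she has heard. We ask how fast the learners of a fixed finite network can approach a single truth when a planner decides which links are used in each round. Signals are noiseless, the initial self-confidence is one, and the farthest learner is $k+1\ge2$ links from the truth. If all links between learners are two-way, then for positive nondecreasing $f$ a worst-case error $O(f(t)/t)$ is attainable if and only if $\sum_t(\log t)^{2k-1}/(tf(t))<\infty$. If all links are one-way, the best rate is $(\log t)^k/t$. For mixed networks, the optimal exponent of $\log t$ is given by a spanning-tree formula and is NP-hard to compute. We also obtain tight bounds for a known deadline and, on two-way networks, for periodic schedules.

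## 1 Introduction

We study the increasing self-confidence model of Wang [1] from the position of a planner. The planner cannot change who is acquainted with whom, or how opinions are updated, but chooses which acquaintances talk in each round. How quickly can everyone be brought to the truth? After presenting the model and its relation to earlier work, we answer this question for a known deadline in Section 2, and for schedules that must perform well at all times in Section 3. Section 4 concludes.

The model is a variant of DeGroot averaging [2] in which an agent's self-weight counts the signals she has received. Convergence is therefore only polynomial. On a fixed graph the exponent is the spectral gap [1], so that on an undirected path of $n$ learners with the truth at one end the error is $t^{-\Theta(1/n^2)}$. To our knowledge, the best rate over all graph sequences supported by a given network has not been studied.

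We show that scheduling raises the exponent to $1$ on every network in which all learners can reach the truth. The network then shows up in a logarithmic factor, and this factor is sensitive to reciprocity: a teacher who must listen to her pupil absorbs his error and later hands it back. For unit initial self-confidence, and with the farthest learner $k+1\ge 2$ links from the truth, the optimal worst-case errors are as follows.

| Links between learners | At a known deadline $T$ | At all times $t$ |
|---|---|---|
| one-way | $1/T$ | $(\log t)^k/t$ |
| two-way | $(\log T)/T$ | $(\log t)^{2k+o(1)}/t$ |
| mixed | $1/T$ or $(\log T)/T$ | $(\log t)^{\kappa+o(1)}/t$ |

The integer $\kappa\in[k,2k]$ is defined in Section 3.1. Our main result, Theorem 3.6, replaces the $o(1)$ in the two-way case by an exact summability test. For example, the rate $(\log t)^{2k}(\log\log t)^{1+\varepsilon}/t$ is attainable for every $\varepsilon>0$, but not for $\varepsilon=0$. Periodic schedules cannot reach these rates. On a two-way network, the best exponent with a large period $T$ is $1-\Theta(T^{-1/(2k)})$.

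### 1.1 The Model

There are $n$ learners $1,\dots,n$ and a truth, agent $0$, with opinion $x_0(t)\equiv0$. A *network* $H$ is a set of links between distinct agents. A *one-way* link lets a learner hear another agent. A *two-way* link joins two learners, and whenever it is used each hears the other. At most one link lets a given learner hear a given agent. Links to the truth are one-way, and we call $H$ one-way or two-way if all links between learners are of that kind.

Paths lead from listeners to speakers. We assume that each learner has a path to the truth, and we write $k+1$ for the largest distance from a learner to the truth. If $k=0$, everyone can simply listen to the truth, so we assume $k\ge1$.

A *schedule* selects a set of links in each round $t=0,1,\dots$. Let $N_i(t)$ be the set of agents that $i$ hears in round $t$. The dynamics of [1] is
$$x_i(t+1)=\frac{w_i(t)x_i(t)+\sum_{u\in N_i(t)}x_u(t)}{w_i(t)+|N_i(t)|},\qquad w_i(t+1)=w_i(t)+|N_i(t)|. \tag{1}$$

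Throughout, $w_i(0)=1$. This differs from the convention $w_i(0)=0$ of [1], and the difference matters for scheduling. With zero self-confidence a learner discards her opinion at the first contact, so a one-way network could learn the truth exactly in $k+1$ rounds. Positive initial self-confidence corresponds to a proper prior, as in [3].

The *error* $E(t)$ of a schedule is the largest value of $\|x(t)\|_\infty$ over initial opinions with $\|x(0)\|_\infty\le1$. Its *overhead* is
$$R(t)=\max_{1\le s\le t}sE(s).$$
The network is fixed, and implied constants may depend on it. Logarithms are natural.

### 1.2 Relation to Truth Seeking and Social Learning

Besides fixed graphs, Wang [1] treats periodic and random sequences in which every learner hears the truth directly. The dynamics (1) also governs expected beliefs in the Gaussian version of learning without recall [4]. For that model, Wang and Chazelle [3] prove a rate $O(t^{-\gamma/(2d)})$ when every learner hears the truth once in every $1/\gamma$ rounds and outdegrees are at most $d$; see also [5]. DeMarzo, Vayanos and Zwiebel [6] and Uribe and Jadbabaie [7] give conditions on decaying weights under which consensus or learning persists. These results take the graph sequence as given. Our lower bounds hold for all sequences on a network at once.

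The observation that peers can contaminate one another appears in [1, 3]. Harel, Mossel, Strack and Tamuz [8] showed that more interaction can slow down even two Bayesian agents. In a different, word-of-mouth estimation model on trees, Da Col and Rojas [9] obtain a learning exponent determined by a shortest-path distance.

### 1.3 Relation to Network Design and Step-Size Schedules

Choosing link frequencies resembles the fastest mixing Markov chain problem [10], although here constant frequencies need not be optimal. Choosing the order in which agents decide is NP-hard in one-shot sequential learning [11]. Our hardness result concerns a different model and objective.

Gaps between known and unknown horizons are familiar from stochastic gradient descent [12, 13], where summability tests for time-uniform rates also arise [14]. In those works the step sizes are chosen freely. In our problem they are dictated by (1), and the gap comes from the network.

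### 1.4 Dynamics in Cumulative Form

The update is linear with nonnegative coefficients, so $E(t)=\max_ix_i(t)$ when every learner starts at $1$. We fix this initial condition. Let $y_i(t)=w_i(t)x_i(t)$ be the *cumulative error* of learner $i$, and put $y_0=0$. Then (1) becomes
$$y_i(t+1)=y_i(t)+\sum_{u\in N_i(t)}x_u(t),\qquad y_i(0)=1. \tag{2}$$
Thus $y_i$ never decreases. Since $|N_i(t)|\le n$, for $1\le s\le t$ we have
$$1\le y_i(s)\le 2nR(t),\qquad \frac{s}{R(t)}\le\frac1{x_i(s)}\le w_i(s)\le 2ns. \tag{3}$$
We also use the nondecreasing quantity
$$F(t)=\sum_{i=1}^n\log y_i(t),\qquad 0\le F(t)\le n\log(2nR(t)). \tag{4}$$

## 2 Truth Seeking with a Fixed Deadline

If only the error at time $T$ matters, each learner can finish learning before she begins to teach. The depth of the network then affects only the constants.

**Theorem 2.1.** *The minimum of $E(T)$ over all schedules is $\Theta(1/T)$ if every learner has a path of one-way links to the truth, and $\Theta((\log T)/T)$ otherwise.*

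*Proof.* Take a spanning tree rooted at the truth, with only one-way links if possible. Order the learners so that parents precede children. Let each learner in turn use the link to her parent for $L=\lfloor T/n\rfloor$ consecutive rounds.

Consider the turn of $i$, whose parent $p$ is the truth or has $w_p>L$. After $r$ rounds of this turn, (2) gives
$$y_i\le1+\frac{r\,y_p}{L},\qquad x_i\le\frac1{r+1}+\frac{y_p}{L},$$
where $y_p$ is the current value. A one-way link leaves $y_p$ unchanged. With a two-way link, the next round raises $y_p$ to at most $(1+1/L)y_p+1/(r+1)$, so the whole turn raises it to at most $3(y_p+1+\log L)$. After $n$ turns all cumulative errors are $O(\log T)$, and they are $O(1)$ if the tree is one-way. All weights exceed $L$, which proves the upper bounds.

The bound $E(T)\ge1/(2nT)$ follows from (3). Now suppose that the set $U$ of learners without a one-way path to the truth is nonempty, and let $W=\sum_{i\in U}w_i$. A signal received in $U$ over a one-way link is sent by a member of $U$. A signal received in $U$ over a two-way link is answered by a member of $U$. Hence in round $t$ the members of $U$ send at least $W(t+1)-W(t)$ signals, each of size at least $1/W(t)$. Therefore
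$$\sum_iy_i(T)\ge\sum_{t<T}\frac{W(t+1)-W(t)}{W(t)}\ge\log\frac{W(T)}n.$$
If $W(T)\le\sqrt T$, then $E(T)\ge T^{-1/2}$. Otherwise $E(T)\ge\sum_iy_i(T)/(2n^2T)=\Omega((\log T)/T)$. ∎

## 3 Truth Seeking without a Deadline

Without a deadline, learners must teach while they are still learning. Intuitively, an error close to $1/t$ requires the weights to keep doubling while the cumulative errors barely move. Each learner then needs a teacher whose error $x$ is much smaller than hers. If the link is two-way, the teacher also needs a much larger cumulative error $y$, so that the replies hardly affect her. We first make these two requirements precise.

### 3.1 The Feedback Depth

A *spanning tree* assigns to each learner $i$ a parent $p(i)$ whom she can hear, so that following parents leads to the truth. We call the link from $i$ to $p(i)$ the link of $i$. Let $h(i)$ be the number of links in a longest path of the tree descending from $i$. Let $g(i)$ be the same quantity for descending paths made of two-way links. The *feedback depth* of $H$ is
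$$\kappa=\min_{\text{spanning trees}}\ \max_{1\le i\le n}\big(h(i)+g(i)\big).$$
Every tree has $\max_ih(i)\ge k$, with equality for a shortest-path tree. Thus $k\le\kappa\le2k$, with $\kappa=k$ for one-way networks and $\kappa=2k$ for two-way networks.

**Lemma 3.1.** *Let $\lambda>1$ and $1\le s<t$. Suppose that every learner satisfies*
$$w_i(t)\ge2w_i(s),\qquad y_i(t)\le\Big(1+\frac1{4n\lambda}\Big)y_i(s).$$
*Then there is a spanning tree in which $x_i(t)\ge\lambda x_{p(i)}(t)$ for every $i$, and $y_{p(i)}(t)\ge\lambda y_i(t)$ whenever the link of $i$ is two-way. Consequently $tE(t)\ge\lambda^\kappa/(2n)$.*

*Proof.* In rounds $s,\dots,t-1$, learner $i$ receives at least $w_i(t)/2$ signals. Choose an agent $p(i)$ who sends at least $w_i(t)/(2n)$ of them. Every signal sent by a learner $u$ in these rounds is at least $y_u(s)/w_u(t)\ge x_u(t)/2$. Hence
$$\frac{y_i(t)}{4n\lambda}\ge y_i(t)-y_i(s)\ge\frac{w_i(t)x_{p(i)}(t)}{4n}.$$
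This gives $x_i(t)\ge\lambda x_{p(i)}(t)$. The learners' opinions are positive and $\lambda>1$, so $p$ has no cycle and is a spanning tree.

If the link of $i$ is two-way, then $p(i)$ hears $i$ equally often, and
$$\frac{y_{p(i)}(t)}{4n\lambda}\ge\frac{w_i(t)x_i(t)}{4n}=\frac{y_i(t)}{4n}.$$

Finally, choose $i$ with $h(i)+g(i)\ge\kappa$. Then $y_i(t)\ge\lambda^{g(i)}$, and $E(t)\ge\lambda^{h(i)}x_i(t)\ge\lambda^\kappa/(2nt)$. ∎

The next lemma is our tool for building schedules. *Epoch* $j$ consists of the rounds $2^j\le t<2^{j+1}$. For a given spanning tree, let $C(i)$ be the set of children of $i$ whose links are two-way.

**Lemma 3.2.** *Fix a spanning tree and positive sequences $X_i(j),Y_i(j)$ for the learners, and put $X_0=0$. Suppose that $q_i(j)=Y_i(j)/X_i(j)$ is bounded, and that for all large $j$ we have $2/3\le q_i(j)/q_i(j-1)\le3/2$ and*
$$Y_i(j)-Y_i(j-1)\ge8Y_i(j)\frac{X_{p(i)}(j)}{X_i(j)}+4\sum_{u\in C(i)}Y_u(j). \tag{5}$$
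*Consider a schedule that uses only tree links, and in epoch $j$ uses the link of $i$ in $\ell_i(j)=(\gamma+o(1))2^jq_i(j)$ rounds, where $\gamma>0$ is constant. Then $E(t)=O(\max_iX_i(j)/t)$ for $t$ in epoch $j$. For small $\gamma$ such a schedule exists, even with at most one link per round.*

*Proof.* Since $2^jq_i(j)\to\infty$ and $q_i$ is bounded, the counts $\lfloor\gamma2^jq_i(j)\rfloor$ have the required form, and their sum is at most $2^j$ for small $\gamma$. This proves existence.

Choose $j_0$ so that for $j\ge j_0$ the hypotheses hold, $0<\ell_i(j)\le4\ell_i(j-1)$, and $\ell_i(j)/\ell_u(j)\le2q_i(j)/q_u(j)$ for all learners $i,u$. Then $w_i\ge\ell_i(j)/4$ throughout epoch $j$. Choose $D$ with $y_i(2^{j_0})\le DY_i(j_0-1)$ for all $i$.

We prove by induction on $t$ that $y_i(t)\le DY_i(j)$ for $2^j\le t\le2^{j+1}$ and $j\ge j_0$. By the induction hypothesis, each signal sent by a learner $u$ earlier in the epoch is at most $4DY_u(j)/\ell_u(j)$. In the epoch, learner $i$ hears her parent at most $\ell_i(j)$ times, and each $u\in C(i)$ at most $\ell_u(j)$ times. So (2) and (5) give
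$$y_i(t)\le D\Big(Y_i(j-1)+8q_i(j)X_{p(i)}(j)+4\sum_{u\in C(i)}Y_u(j)\Big)\le DY_i(j).$$
It follows that $x_i(t)\le4DY_i(j)/\ell_i(j)=O(X_i(j)/2^j)$. ∎

We will twice use the following choice of $Y$. Given positive numbers $\eta_1,\eta_2,\dots$ with sum at most $1$, set
$$Y_i(j)=(16nj)^{g(i)}\ \text{ if }g(i)\ge1,\qquad Y_i(j)=1+\eta_1+\dots+\eta_j\ \text{ if }g(i)=0. \tag{6}$$
Then (5) holds as soon as
$$X_i(j)\ge16j\,X_{p(i)}(j)\ \text{ if }g(i)\ge1,\qquad X_i(j)\ge\frac{16}{\eta_j}X_{p(i)}(j)\ \text{ if }g(i)=0. \tag{7}$$
Indeed, if $g(i)\ge1$, the left side of (5) is at least $Y_i(j)/j$. Each $u\in C(i)$ has $g(u)<g(i)$, hence $Y_u(j)\le2Y_i(j)/(16nj)$. Both terms on the right are therefore at most $Y_i(j)/(2j)$. If $g(i)=0$, then $C(i)$ is empty, $Y_i(j)\le2$, and the left side equals $\eta_j$.

### 3.2 General Networks

The two lemmas identify the optimal exponent of $\log t$ on any network.

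**Theorem 3.3.** *Every schedule satisfies*
$$R(t)=\Omega\big((\log t)^\kappa(\log\log t)^{-2\kappa}\big).$$
*Some schedule, using at most one link per round, satisfies*
$$R(t)=O\big((\log t)^\kappa(\log\log t)^{2\kappa}\big).$$

*Proof.* For the lower bound, let $t$ be large. We may assume that $R(t)\le(\log t)^\kappa$. Put $B=\lceil4nR(t)\rceil\ge2$. If $s\ge1$ and $Bs\le t$, then (3) gives $w_i(Bs)\ge4ns\ge2w_i(s)$.

The range $[1,t]$ contains $N=\lfloor\log t/\log B\rfloor$ intervals $[B^l,B^{l+1}]$. By (4), on one of them $F$ grows by at most
$$\varepsilon=\frac{n\log B}{N}=O\Big(\frac{(\log\log t)^2}{\log t}\Big).$$
On that interval each $y_i$ grows by a factor of at most $1+2\varepsilon$. Lemma 3.1 with $\lambda=1/(8n\varepsilon)$ gives the claim.

For the upper bound, take a tree attaining $\kappa$. Use (6) with $\eta_j=c/(j\log^2(j+1))$ for a small $c>0$, and put $X_i(j)=(16/\eta_j)^{\kappa-h(i)}$. For large $j$ we have $1/\eta_j\ge j$. Since $h$ drops by at least one from parent to child, (7) holds. The sequence $q_i$ is bounded because $g(i)\le\kappa-h(i)$, and its consecutive ratios tend to $1$. Lemma 3.2 gives $tE(t)=O((j\log^2j)^\kappa)$ in epoch $j$. ∎

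In a mixed network, a learner may have to choose between serving a long one-way chain and serving a two-way pupil. These choices can encode satisfiability.

**Proposition 3.4.** *Deciding whether a given network has $\kappa\le2$ is NP-complete.*

*Proof.* A spanning tree is a certificate. For hardness, take a CNF formula with nonempty clauses. For each variable, create a learner $z$ who hears the truth and a learner $z'$ who hears $z$ by a one-way link. For each clause, create a learner. She has a two-way link with $z$ if the variable occurs positively in the clause, and hears $z'$ by a one-way link if it occurs negatively.

Given a satisfying assignment, attach each $z$ to the truth, each $z'$ to $z$, and each clause through one of its true literals. A true variable has $g(z)\le h(z)=1$, and a false variable has $g(z)=0$ and $h(z)\le2$. All other learners have $h+g\le1$. Hence $\kappa\le2$.

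Conversely, take a tree with $h+g\le2$ everywhere. Reattaching every $z$ to the truth increases no learner's $h$ or $g$, so assume this has been done. Declare $z$ true exactly when it has a clause as a child. Clauses attached to $z$ are then satisfied. A clause attached to $z'$ forces $h(z)=2$, hence $g(z)=0$. So $z$ is false, and this clause is satisfied too. ∎

### 3.3 One-Way Networks

To remove the factors of $\log\log t$ from the lower bound, we must control schedules that work in bursts. The following setup does this, here and in Section 3.4.

Fix a learner $v$ at distance $k+1$ from the truth. Call $(u,r)$ a *pair* if $0\le r\le k$ and there is a path of at most $r$ links from $v$ to $u$. Every such $u$ is a learner, and the only pair with $r=0$ is $(v,0)$. If $(u,r)$ is a pair with $r<k$ and $u$ can hear $u'$, then $(u',r+1)$ is a pair.

For $m\ge1$ put
$$S=2^m,\qquad t_m=2^S,\qquad R_m=R(t_{m+1}).$$
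*Window* $m$ is the interval $[t_m,t_{m+1}]$, so that $\log(t_{m+1}/t_m)=S\log2$. Call it *regular* if $R_m\le S^{2k+1}$. By (3), in a regular window all weights are at least $2^S/S^{2k+1}$ and all signals are at most $S^{2k+1}/2^S$. One round therefore multiplies each $w_i$ and $y_i$ by $1+o(1)$, uniformly as $m\to\infty$.

In each proof we give every pair a positive *score* $Q_{u,r}(t)$, which also changes by a factor $1+o(1)$ per round. Let $M(t)$ be the largest score. The *leader* of round $t$ is a pair attaining $M(t+1)$. Write $\Delta$ for the increment from $t$ to $t+1$. For large $m$, the leader $(u,r)$ satisfies
$$\Delta\log M\le\Delta\log Q_{u,r},\qquad M(t)\le2Q_{u,r}(t). \tag{8}$$

**Theorem 3.5.** *On a one-way network, some schedule has $E(t)=O((\log t)^k/t)$. On any network, no schedule has $E(t)=o((\log t)^k/t)$.*

*Proof.* For the first claim, use all links of a shortest-path tree in every round. Then $w_i(t)=t+1$ and $y_i(t)=1+\sum_{s<t}y_{p(i)}(s)/(s+1)$. By induction, a learner at distance $d$ from the truth has $y_i(t)=O((\log t)^{d-1})$.

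For the second claim, suppose that $E(t)=o((\log t)^k/t)$. Then $R_m=o(S^k)$, so all late windows are regular. In window $m$ set
$$\delta=(4nR_m)^{-1/k}\le1,\qquad Q_{u,r}=\delta^r/x_u.$$
By (3), $Q_{v,0}(t)\ge t/R_m$ and $Q_{u,k}(t)\le t/(2R_m)$. Hence the leader $(u,r)$ always has $r<k$.

Every $u'\in N_u(t)$ has $Q_{u',r+1}(t)\le2Q_{u,r}(t)$ by (8), that is, $x_{u'}(t)\ge\delta x_u(t)/2$. Therefore
$$\Delta F\ge\frac{\Delta y_u}{2y_u(t)}\ge\frac{\delta|N_u(t)|}{4w_u(t)}\ge\frac\delta4\Delta\log w_u\ge\frac\delta4\Delta\log M.$$
Since $M(t_m)\le2nt_m$ and $M(t_{m+1})\ge t_{m+1}/R_m$, summing over the window gives, for large $m$,
$$F(t_{m+1})-F(t_m)\ge\frac\delta4\big(S\log2-\log(2nR_m)\big)\ge\frac{\delta S}8.$$
The right side tends to infinity. This contradicts $F(t_{m+1})=O(m)$, which follows from (4). ∎

### 3.4 Two-Way Networks

We now determine exactly which rates are attainable when all conversations between learners are reciprocal.

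**Theorem 3.6.** *Let $H$ be two-way, and let $f$ be positive and nondecreasing. There is a schedule with $E(t)=O(f(t)/t)$ if and only if*
$$\sum_{t\ge2}\frac{(\log t)^{2k-1}}{t\,f(t)}<\infty. \tag{9}$$
*When (9) holds, one link per round suffices.*

*Proof.* We first construct the schedule. We then prove necessity by showing that each window uses up part of a bounded budget attached to the farthest learner.

*Sufficiency.* Put $b_j=j^{2k-1}/f(2^j)$. For $j\ge2$, the terms of (9) in epoch $j-1$ add up to $\Omega(b_j)$, so $\sum_j b_j<\infty$. Define
$$\eta_j=c\sum_{l\ge1}(4/5)^{|j-l|}b_l,$$
with $c>0$ so small that $\sum_j\eta_j\le1$. Then $\eta_j\ge cb_j$ and $4/5\le\eta_j/\eta_{j-1}\le5/4$.

Take a shortest-path tree, so that $g(i)=h(i)\le k$. Use (6) together with
$$X_i(j)=(16j)^{2k-h(i)}\ \text{ if }h(i)\ge1,\qquad X_i(j)=\frac{16(16j)^{2k-1}}{\eta_j}\ \text{ if }h(i)=0.$$
These satisfy (7). Each $q_i$ is bounded, and its consecutive ratios eventually lie in $[2/3,3/2]$. For $t$ in epoch $j$, Lemma 3.2 gives
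$$tE(t)=O(j^{2k-1}/\eta_j)=O(f(2^j))=O(f(t)).$$

*Necessity.* We will show that every schedule satisfies
$$\sum_{m\ge1}\frac{2^{2km}}{R_m}<\infty. \tag{10}$$
This is enough. If $E(t)=O(f(t)/t)$, then $R_m=O(f(t_{m+1}))$, and the terms of (9) in window $m+1$ add up to $O(2^{2km}/f(t_{m+1}))=O(2^{2km}/R_m)$.

A window that is not regular contributes at most $2^{-m}$ to (10). So fix a regular window with $m$ large. Define
$$\theta=\frac1{5k},\qquad c_r=1-\frac rk,\qquad K=\big(8n(10nk^2+1)\big)^5,$$
$$\beta_0=4nR_m(K/S^2)^k,\qquad\beta_1=\dots=\beta_k=1.$$
For each pair let
$$a_{u,r}=\log\frac{y_u}{S^r},\qquad Q_{u,r}=\beta_r\Big(\frac K{S^2}\Big)^rw_u\,e^{-c_r|a_{u,r}|}.$$
We also use the nondecreasing potential
$$\Psi=\sum_{(u,r)}\beta_r\,\psi(a_{u,r}),\qquad\text{where }\ \psi(a)=\int_{-\infty}^ae^{-\theta|z|}\,dz\in(0,10k).$$

*Step 1: the largest score must grow.* By (3),
$$Q_{v,0}(t)=\frac{\beta_0}{x_v(t)}\ge4nt(K/S^2)^k,\qquad Q_{u,k}(t)\le2nt(K/S^2)^k.$$
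Hence the leader always has $r<k$. Regularity gives $\beta_0=O(S)$, so $M(t)=O(St)$. We have just seen that $M(t)=\Omega(t/S^{2k})$. Therefore
$$\log M(t_{m+1})-\log M(t_m)\ge S\log2-O(\log S). \tag{11}$$

*Step 2: the leader's conversations raise the potential.* Let $(u,r)$ be the leader of round $t$, and suppose that $u'\in N_u(t)$. Then $(u',r+1)$ is a pair. In particular $u'$ is a learner, so she also hears $u$. Evaluate all quantities at time $t$, and write $a=a_{u,r}$ and $a'=a_{u',r+1}$. The definitions and (8) give
$$\frac{y_{u'}}{y_u}=Se^{a'-a},\qquad\frac1{w_{u'}}\ge\frac{K\,e^{c_r|a|-c_{r+1}|a'|}}{2\beta_rS^2w_u}.$$
In this round $y_u$ gains at least $x_{u'}$, and $y_{u'}$ gains at least $x_u$. All relative changes are $o(1)$, so
$$\Delta\Psi\ge\frac{\beta_r}2e^{-\theta|a|}\frac{x_{u'}}{y_u}+\frac12e^{-\theta|a'|}\frac{x_u}{y_{u'}}\ge\frac{A_1+A_2}{4Sw_u},$$
where
$$A_1=K\exp\big((c_r-\theta)|a|-c_{r+1}|a'|+a'-a\big),\qquad A_2=\exp\big(-\theta|a'|+a-a'\big).$$

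We have $c_r-\theta=c_{r+1}+4\theta$, $0\le c_{r+1}\le1$ and $|a'|\le|a|+|a-a'|$. If $a'\ge a$, these give $A_1\ge K$. If instead $z=a-a'>0$, they give, since $\theta\le1/2$,
$$A_1\ge Ke^{4\theta|a|-2z},\qquad A_2\ge e^{-\theta|a|+z/2},$$
so that $A_1A_2^4\ge K$. In both cases $A_1+A_2\ge K^{1/5}$. As $\Delta\log w_u\le n/w_u$, we conclude that
$$\Delta\log w_u\le4nSK^{-1/5}\Delta\Psi.$$
This also holds when $N_u(t)$ is empty. Moreover $\Delta\log Q_{u,r}\le\Delta\log w_u+\Delta\log y_u$, so (8) yields
$$\Delta\log M\le4nSK^{-1/5}\Delta\Psi+\Delta F. \tag{12}$$

*Step 3: part of the increase comes from $v$.* Sum (12) over the window. By (4), $F$ grows by $O(\log S)$. In view of (11), for large $m$,
$$\Psi(t_{m+1})-\Psi(t_m)\ge\frac{K^{1/5}}{4nS}\cdot\frac S2=10nk^2+1.$$
There are at most $nk$ pairs with $r\ge1$, and each contributes less than $10k$ to this increase. The pair $(v,0)$ therefore contributes at least $1$, which means that
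$$\psi(\log y_v(t_{m+1}))-\psi(\log y_v(t_m))\ge\frac1{\beta_0}=\frac{1}{4nK^k}\cdot\frac{2^{2km}}{R_m}.$$
The function $\psi(\log y_v(t))$ does not depend on $m$. It is nondecreasing and bounded by $10k$. Summing over the late regular windows proves (10). ∎

There is no slowest convergent series, and so there is no schedule with the best overhead.

**Corollary 3.7.** *On a two-way network, for every schedule with overhead $R$ there is another whose overhead is $o(R(t))$.*

*Proof.* By Theorem 3.6, $f=R$ satisfies (9). In the proof of sufficiency, replace $b_j$ by a summable sequence $b_j'$ with $b_j'/b_j\to\infty$. The resulting schedule has error $o(R(t)/t)$. The claim follows because $R$ is nondecreasing and unbounded. ∎

### 3.5 Periodic Schedules

The schedules of Theorem 3.6 use the outer links less and less often. A periodic schedule cannot do this, and it loses in the exponent of $t$.

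**Theorem 3.8.** *For every two-way network there are constants $c,C>0$ such that, for all large $T$:*

1. *every schedule of period $T$ has $E(t)=\Omega\big(t^{-1+cT^{-1/(2k)}}\big)$;*
2. *some schedule of period $T$ has $E(t)=O\big(t^{-1+CT^{-1/(2k)}}\big)$.*

*The implied constants, unlike $c$ and $C$, may depend on the schedule.*

*Proof.* If some learner never listens, then $E(t)=1$. Otherwise $w_i(t)=d_it/T+O(1)$ with $1\le d_i\le nT$. For large $s$, every weight then at least doubles on $[s,3s]$, and any two weights have ratio less than $2nT$.

Put $\lambda=(2nT)^{1/(2k)}$, and suppose that Lemma 3.1 applies on $[s,3s]$. Each tree link between learners then satisfies
$$\frac{w_{p(i)}}{w_i}=\frac{y_{p(i)}}{y_i}\cdot\frac{x_i}{x_{p(i)}}\ge\lambda^2$$
at time $3s$. The tree has a path of $k$ such links, which gives a ratio of at least $2nT$, a contradiction. Hence $F(3s)-F(s)\ge\log(1+1/(4n\lambda))\ge1/(8n\lambda)$ for all large $s$. It follows that
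$$\max_i\log y_i(t)\ge\frac{\log t}{8n^2\lambda\log3}-O(1),$$
and the first claim follows from $w_i(t)\le2nt$.

For the second claim, take a shortest-path tree and put $L=\lfloor(T/n)^{1/k}\rfloor$. In each period, use the link of $i$ exactly $L^{h(i)}$ times. Let $\delta=(128n/L)^{1/2}$, which is at most $1/2$ for large $T$, and set
$$Y_i(j)=(8n/\delta)^{h(i)}(1-\delta)^{-j},\qquad X_i(j)=Y_i(j)/L^{h(i)}.$$
The left side of (5) equals $\delta Y_i(j)$. We have $X_{p(i)}/X_i\le8n/(\delta L)=\delta/16$, and $Y_u\le\delta Y_i/(8n)$ for every child $u$ of $i$. So (5) holds. Lemma 3.2 with $\gamma=1/T$ gives $tE(t)=O((1-\delta)^{-j})=O(t^{2\delta})$ in epoch $j$, and $\delta=O(T^{-1/(2k)})$. ∎

### 3.6 Discussions: Mixed Networks and Noise

For mixed networks, Theorem 3.3 determines the exponent of $\log t$ but leaves a gap of a power of $\log\log t$. We do not have an exact test in that case, and we have not optimized the dependence of the constants on $n$. All our bounds concern the noiseless dynamics (1). In Gaussian learning without recall, with equal prior and noise variances and a schedule fixed in advance, they describe the worst-case bias of the beliefs. They do not describe the fluctuations.

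## 4 Conclusion

We determined how fast a single truth can be learned under increasing self-confidence when the links of a fixed network are scheduled and the initial self-confidence is one. With a known deadline, reciprocity costs one logarithmic factor, whatever the depth. Without one, each of the $k$ intermediaries costs one logarithmic factor on a one-way network and two on a two-way network, where the attainable rates obey the exact test (9). On mixed networks the exponent is the feedback depth, which is NP-hard to compute. Optimal scheduling with several truths or with none remains open.
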